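# Honest Mastery Probabilities for Diagnostic Classification Models Without Calibrated Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bayesian method of Yamaguchi, Liu, and Xu (2024) attaches mastery probabilities to nonparametric diagnostic classifications, but it gives no guarantee about those probabilities. This study asks for the guarantee that Bayes' rule has when item parameters are known: the reported odds against an individual's true attribute pattern should have expectation at most one. We call such odds honest.

We construct odds that are honest for any number of individuals $I\ge2$ and items $J$, with all item parameters and all attribute patterns unknown. The model requires a known Q-matrix and conditionally independent items or testlets. Each attribute must also have single-attribute items, on which masters do no worse than non-masters.

Suppose further that response probabilities are bounded away from zero, the single-attribute items are discriminating and sufficiently numerous, each attribute varies in the sample, and each pattern is either absent or held by a fixed fraction of the sample. Then the expected log odds fall short of their known-parameter value by an explicit amount of order at most $J/I$. A local minimax bound shows that no honest method has a smaller leading constant. The resulting probabilities approach the known-parameter posterior over the patterns present when $J/I\to0$.

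A sequential version, for binary items on which the tested pattern is known to be lowest or highest, has an explicit efficiency bound at fixed class size. A one-attribute example shows that no bounded learning rate, even one chosen from the data, makes the original method both honest and efficient.

*Keywords:* diagnostic classification models, generalized Bayesian method, learning rate, mastery probability, e-value

## 1. Introduction

A diagnostic report is acted upon one student at a time. Diagnostic classification models (DCMs) therefore report both an attribute mastery pattern and the probability that it is correct. When the item parameters are known, this probability has a frequentist guarantee. Whatever the student's true pattern is, a likelihood ratio of 100 or more against it occurs at most once in 100 times.

Item parameters are rarely known, and plugging in estimates can produce overconfident posteriors (Kreitchmann et al., 2023). The nonparametric classification (NPC) method and its generalization (GNPC) were designed for samples too small for item calibration (Chiu & Douglas, 2013; Chiu et al., 2018). Ma et al. (2023) placed both in a common loss-based framework. Their theory, from Wang and Douglas (2015) to the finite-sample error bounds of Cui et al. (2025), concerns point estimates. Nájera et al. (2023) obtained probabilities for NPC by adopting a restricted parametric model.

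Yamaguchi et al. (2024) instead applied the generalized Bayesian (GB) update of Bissiri et al. (2016) to these losses. They proved consistency of the posterior mode, and they left open how to choose the learning rate and how to allow for patterns absent from the population. A more basic question underlies both problems. Can an uncalibrated test yield mastery probabilities that are as trustworthy as those of a calibrated test, and at what cost? To our knowledge, no existing DCM method has such a finite-sample guarantee.

This study answers the question for the model of Section 2.1.

First, tuning the learning rate does not suffice. In a one-attribute example, any bounded learning rate that keeps the GB odds valid discards more than 60% of the evidence about non-masters (Proposition 1).

Second, valid odds exist at every sample size and test length, with no labeled data and no prior on the items (Theorem 1). They use the logarithmic loss with learning rate one, together with an additive correction and a check on the comparison groups.

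Third, under Assumptions 1–3, we determine the cost of not knowing the items, including its leading constant (Theorems 2 and 3). The lower bound holds even for methods that are told the true patterns of all other individuals. Absent patterns are allowed and need not be known.

Fourth, for binary items on which the tested pattern is extreme, a sequential version has a fully explicit efficiency bound for small classes (Theorem 4).

Our tools have several sources. Honest odds are e-values, and expected log odds are the usual measure of their efficiency (Grünwald et al., 2024; Vovk & Wang, 2021). Their conversion to probabilities follows the idea of the e-posterior (Grünwald, 2023). Our single-item factor is a conformal e-variable (Vovk, 2020, 2026), and multiplying such factors sequentially is standard (see Turner et al., 2024). Those constructions assume that the comparison groups are known, whereas ours must be found from the same responses. For unknown groups, the closest work is Hur et al. (2026). Their conformal sets for cluster labels have a coverage bound with error terms that depend on the consistency and stability of the clustering algorithm. Our guarantee has no error term.

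Section 2 gives the model and examines the GB method. Section 3 constructs the odds, and Section 4 states their properties. Section 5 gives a numerical example, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Model Setup and Previous Estimation Methods

### 2.1. *Model Setup of DCMs*

There are $I\ge2$ individuals, $J$ items, and $K$ attributes, and $L=2^K$. Individual $r$ has a fixed, unknown pattern $\alpha_r\in\{0,1\}^K$. Item $j$ has a known vector $q_j\in\{0,1\}^K$ and a finite set of $d_j\ge2$ possible responses. An "item" may be a whole testlet with arbitrary dependence inside it.

The responses $X_{rj}$ are independent, with $P(X_{rj}=x)=\theta_{j,\alpha_r}(x)$. The item parameters $\Theta$ satisfy

$$\alpha\circ q_j=\alpha'\circ q_j\ \Longrightarrow\ \theta_{j,\alpha}=\theta_{j,\alpha'},\tag{1}$$

where $\circ$ is the element-wise product.

An item that requires only attribute $k$ is an *anchor* for $k$. We assume that each attribute has $m_k\ge1$ anchors. Each anchor has a known score $s_j(x)\in[0,1]$, with $s_j(x)=x$ for binary items. Its discrimination $\Delta_j$ is the mean score of masters minus that of non-masters, and we require $\Delta_j\ge0$.

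Let $\mathcal M$ be the set of all patterns and item parameters with these properties. No response function or order constraint is imposed on the other items. For such a Q-matrix, $\mathcal M$ contains the DINA and DINO models and the monotone log-linear model of Henson et al. (2009).

We fix one individual $i$ and call the other $I-1$ individuals *classmates*.

### 2.2. *Honest Odds and Mastery Probabilities*

If $\Theta$ were known, the odds for pattern $b$ against pattern $a$ would be the *oracle* likelihood ratio

$$\mathrm{LR}(a,b)=\prod_{j=1}^J\frac{\theta_{j,b}(X_{ij})}{\theta_{j,a}(X_{ij})}.$$

Its expectation is at most one when $\alpha_i=a$. We ask for the same property without knowledge of $\Theta$.

**Definition 1.** *A nonnegative statistic $E(a,b)$ is honest in a model if $\mathbb E\,E(a,b)\le1$ at every point of the model with $\alpha_i=a$.*

Given fixed prior weights $w_a$ that sum to one, set $E(a,a)=1$ and report

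$$\bar P(a)=\frac{w_a}{\sum_b w_bE(a,b)}.\tag{2}$$

With $E=\mathrm{LR}$, this is the oracle posterior $P^\circ(a\mid X_i)$. In general the values $\bar P(a)$ need not sum to one. For honest odds and positive weights, Markov's inequality gives

$$P\{\bar P(\alpha_i)\le\gamma\,w_{\alpha_i}\}\le\gamma\qquad\text{for all }\gamma\in(0,1).\tag{3}$$

Thus $\{a:\bar P(a)>\gamma w_a\}$ is a confidence set of level $1-\gamma$ for the pattern of this individual.

The constant $E=1$ is honest, so efficiency must also be measured. We use $\mathbb E\log E(a,b)$ under $\alpha_i=b$. A change of measure shows that honest odds satisfy

$$\mathbb E\{E(a,b)/\mathrm{LR}(a,b)\}\le1\qquad\text{when }\alpha_i=b,\tag{4}$$

so the oracle is the benchmark.

### 2.3. *The Generalized Bayesian Method and Its Learning Rate*

For $K=1$ and binary items, the NPC and GNPC losses coincide. With a uniform prior on the proportion of masters, the generalized posterior of Yamaguchi et al. (2024, Equation 25) is proportional to

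$$\exp\Big(-\omega\sum_{r,j}|X_{rj}-\alpha_r|\Big)\int_0^1\pi^{\omega\sum_r\alpha_r}(1-\pi)^{\omega\sum_r(1-\alpha_r)}\,d\pi,\tag{5}$$

where $\omega$ is the learning rate. Let $O_r$ be the resulting marginal odds that individual $r$ is a master.

**Proposition 1 (Failure of Learning Rates).** *Let $K=1$, $J\to\infty$, and $\log I=o(J)$. Let $\omega$ be any function of the data with values in a fixed bounded interval $[0,\omega_{\max}]$, and suppose that $O_1$ is honest as odds for mastery against non-mastery. If all items have success probabilities $0.3$ for non-masters and $0.9$ for masters, individual 1 is a master, and individual 2 is not, then*

$$\log(1/O_2)\le0.40\,J+o_p(J).$$

*The oracle log odds for the non-mastery of individual 2 are at least $1.03\,J+o_p(J)$.*

A single learning rate cannot give the right weight to both correct and incorrect answers. The example lies within the DINA model, with slipping and guessing probabilities below one half.

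## 3. Honest Generalized Bayesian Method for DCMs

### 3.1. *Construction of the Odds*

Fix $a\ne b$, an integer $n_0\ge1$, and $\rho\in(0,1/2)$. Define

$$t=\frac{J\log I}{n_0}+\log\frac{4KLI}{\rho},\qquad z_k=\sqrt{m_kt/2}.\tag{6}$$

**Step 1: Provisional patterns.** For each classmate $r$, let $T_{rk}$ be the total score on the anchors for $k$. Sort these totals and cut them at their widest gap, breaking ties by a fixed rule. Let $g_k$ be the width of that gap. Set $\hat\alpha_{rk}=1$ above the cut and $\hat\alpha_{rk}=0$ below it.

The *check passes* if, for every $k$, at least $n_0$ classmates lie on each side of the cut and $g_k\ge2z_k$. It fails if $I=2$.

**Step 2: Item factors.** Let $G_j(a)=\{r\ne i:\hat\alpha_r\circ q_j=a\circ q_j\}$, and let $n_j(a)$ be its size. Let $N_j(a,x)$ count its members who gave response $x$ to item $j$. Define

$$f_j=\frac{N_j(b,X_{ij})+1}{n_j(b)+d_j}\Bigg/\frac{N_j(a,X_{ij})+1}{n_j(a)+1}.\tag{7}$$

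Let $F$ be the product of $f_j$ over the items with $a\circ q_j\ne b\circ q_j$ and $\min\{n_j(a),n_j(b)\}\ge n_0$. An empty product equals one.

**Step 3: Reported odds.** Set

$$E(a,b)=\begin{cases}(1-2\rho)F&\text{if the check passes},\\ \rho&\text{otherwise.}\end{cases}\tag{8}$$

The computation requires only sorting and counting. The numerator of (7) is the Bayesian predictive probability under a uniform prior. The denominator is the frequency of the observed response after individual $i$ has been added to the group being tested.

Equivalently, $F$ is an ordinary Bayes factor, computed from the provisional patterns, multiplied by $\prod_j(n_j(a)+1)/(n_j(a)+d_j)$. In GB terms, we shift the logarithmic loss and keep $\omega=1$.

### 3.2. *Sequential Form for Small Classes*

The check can be dropped on items where the tested pattern is extreme. Let the items be binary, and let $\mathcal M_0\subset\mathcal M$ be a submodel. Call item $j$ *low* for $a$ if $\theta_{j,a}(1)\le\theta_{j,\alpha}(1)$ for all $\alpha$ throughout $\mathcal M_0$. Call it *high* if the reverse inequalities hold.

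In any monotone DCM, an item is low when $a\circ q_j=0$ and high when $a\circ q_j=q_j$. In the DINA and DINO models, every item is low or high for every pattern.

Choose in advance a set $\tilde D$ of low or high items with $a\circ q_j\ne b\circ q_j$. For $j\in\tilde D$, compute provisional patterns by any rule that uses only items $1,\dots,j-1$. Form $f_j$ as in (7), and put

$$\hat p_j=\frac{N_j(b,1)+1}{n_j(b)+2},\qquad\bar p_j=\frac{N_j(a,1)+X_{ij}}{n_j(a)+1}.$$

Set $\tilde f_j=f_j$ if the item is low and $\hat p_j\ge\bar p_j$, or if it is high and $\hat p_j\le\bar p_j$. Otherwise set $\tilde f_j=1$. The sequential odds are

$$\tilde E(a,b)=\prod_{j\in\tilde D}\tilde f_j.\tag{9}$$

## 4. Mathematical Properties of the Proposed Method: Honesty and Optimality

Honesty requires no regularity conditions.

**Theorem 1 (Finite-Sample Honesty).** *Let $I\ge2$ and $a\ne b$.*

*(i) For every $n_0\ge1$ and $\rho\in(0,1/2)$, $E(a,b)$ is honest in $\mathcal M$.*

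*(ii) For every rule in Section 3.2 for the provisional patterns, $\tilde E(a,b)$ is honest in $\mathcal M_0$.*

Hence (3) holds even if the items are uninformative, some patterns are absent, or the provisional patterns are wrong. Efficiency does require assumptions.

**Assumption 1.** *For some $\delta>0$, $\theta_{j,\alpha}(x)\ge\delta$ for all $j,\alpha,x$, and $\Delta_j\ge\delta$ for every anchor.*

This assumption implies $d_j\le1/\delta$. It requires no separation on items other than anchors.

**Assumption 2.** *For some $\epsilon>0$, each pattern is held either by no classmate or by at least $\epsilon I$ classmates. For each attribute, the classmates include a master and a non-master.*

Some variation among classmates is unavoidable. Suppose that $\alpha_i=b$ and that all classmates agree with $b$ on every attribute where $a$ and $b$ differ. Let $\alpha^*$ be $\alpha$ with those attributes reset to their values in $b$. The parameters $\theta'_{j,\alpha}=\theta_{j,\alpha^*}$ belong to $\mathcal M$, and with $\alpha_i=a$ they give the same distribution of the data. All honest odds for $b$ against $a$ then have expectation at most one.

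**Assumption 3.** *The tuning constants satisfy $\rho=I^{-3}$ and $n_0\le\epsilon I$, and $\delta^2\min_km_k\ge32t$.*

For $n_0=\lceil\sqrt I\rceil$ and large $I$, this asks for a sufficiently large multiple of $\log I+J(\log I)/\sqrt I$ anchors per attribute. It holds eventually if $I\to\infty$, $J/\log I\to\infty$, and each attribute's anchors form a fixed fraction of the test. There is no upper limit on $J$.

Let $\nu_j(a)$ be the number of classmates with $\alpha_r\circ q_j=a\circ q_j$. Define

$$D=\{j:a\circ q_j\ne b\circ q_j,\ \nu_j(a)>0\},$$

$$\Lambda_j=\sum_x\theta_{j,b}(x)\log\frac{\theta_{j,b}(x)}{\theta_{j,a}(x)},\qquad R_j=\frac{d_j-1}{2\nu_j(b)}+\frac1{2\nu_j(a)}\sum_x\theta_{j,b}(x)\frac{1-\theta_{j,a}(x)}{\theta_{j,a}(x)}.\tag{10}$$

Write $\Lambda=\sum_{j\in D}\Lambda_j$ and $R=\sum_{j\in D}R_j$. If some classmate holds $a$, then $D$ contains every item that can distinguish $a$ from $b$. In that case, $\Lambda$ is the oracle's expected log odds.

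Below, $C$ denotes constants that depend only on $\delta$, $\epsilon$, and $K$. Under Assumptions 1 and 2, if some classmate holds $b$, then $D$ is nonempty and $|D|/(2I)\le R\le C|D|/I$.

**Theorem 2 (Oracle Efficiency).** *Suppose that Assumptions 1–3 hold, some classmate holds $b$, and $a\ne b$.*

*(i) If $\alpha_i=b$, then*

$$\big|\mathbb E\log E(a,b)-(\Lambda-R)\big|\le C|D|/I^2.$$

*(ii) For every response vector $x$,*

$$\mathbb E\left[\Big|\log E(a,b)-\sum_{j\in D}\log\frac{\theta_{j,b}(x_j)}{\theta_{j,a}(x_j)}\Big|\ \middle|\ X_i=x\right]\le C\left(\sqrt{\frac{|D|}I}+\frac{|D|}I\right).$$

The next theorem shows that the loss $R$ cannot be reduced to leading order.

**Theorem 3 (Exact Price of Honesty).** *Let $\Theta^0$ satisfy Assumption 1 and let the classmates satisfy Assumption 2. Let $\alpha_i=b$ be held by some classmate, and let $a\ne b$. Let $U$ consist of all $\Theta$ satisfying (1) whose entries are within $I^{-1/3}$ of those of $\Theta^0$. For $I\ge I_0(\delta)$, every statistic $E'(a,b)$ that is honest in $\mathcal M$ satisfies*

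$$\sup_{\Theta\in U}\{\Lambda(\Theta)-\mathbb E_\Theta\log E'(a,b)\}\ge(1-CI^{-1/3})\,R(\Theta^0).\tag{11}$$

*This remains true if $E'$ may use $\Theta^0$ and the classmates' true patterns, and need only be honest for those patterns. Under Assumption 3, the supremum for the statistic (8) is at most $(1+CI^{-1/3})R(\Theta^0)$.*

Thus the price of unknown item parameters is $R$, and the classmates' unknown patterns add nothing to it at leading order. The first term of $R_j$ is the classical cost of estimating a discrete distribution (see Braess & Sauer, 2004). The second is the cost of protecting the pattern under test.

When some classmate holds $a$, the proof uses honesty only over $U$. The bound then also applies to smaller models that contain $U$.

**Corollary 1 (Agreement With the Oracle Posterior).** *Under Assumptions 1–3, let $w$ be supported on patterns held by classmates. For every $a$ in its support and every $x$,*

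$$\mathbb E\left[\big|\log\bar P(a)-\log P^\circ(a\mid x)\big|\ \middle|\ X_i=x\right]\le C\big(\sqrt{J/I}+J/I\big).$$

The corollary covers every response vector, including the borderline ones for which a mastery probability matters most. Conversely, suppose that classmates hold both $a$ and $b$. By (11), no honest log odds can approach the oracle log odds in mean, uniformly over $U$, unless $|D|/I\to0$.

The final theorem has explicit constants and does not require a large class. For binary items, put

$$\nu_j^*=\min\{\nu_j(a),\nu_j(b)\},\qquad\Gamma_j=|\theta_{j,b}(1)-\theta_{j,a}(1)|,$$

$$\tau_j=\log(\nu_j(a)+1)\exp\{-\nu_j^*(\Gamma_j-1/\nu_j^*)_+^2\}.$$

Let $m^{(j)}$ be the minimum, over attributes, of the number of anchors that precede item $j$.

**Theorem 4 (Efficiency at Fixed Class Size).** *In $\mathcal M_0$, suppose that Assumption 1 holds, $\alpha_i=b$, each attribute has a master and a non-master among the classmates, and $\nu_j^*\ge1$ for $j\in\tilde D$. Obtain the provisional patterns by applying the widest-gap rule to the preceding anchors, or arbitrarily when $m^{(j)}=0$. Then*

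$$\mathbb E\log\tilde E(a,b)\ge\sum_{j\in\tilde D}(\Lambda_j-2R_j-\tau_j)-\log\frac{I+1}{\delta}\sum_{j\in\tilde D}\min\{1,\,2KIe^{-\delta^2m^{(j)}/8}\}.$$

The last sum is the cost of learning the groups. For fixed $I$, it stays bounded as $J\to\infty$ whenever $m^{(j)}$ grows linearly in $j$.

## 5. Numerical Example

Consider the items of Proposition 1, with $\nu$ masters and $\nu$ non-masters among the classmates. Every item is an anchor and can be included in $\tilde D$. Equation 10 gives $R_j\approx1.571/\nu$ when individual $i$ is a master and $R_j\approx3.667/\nu$ when $i$ is not.

Table 1 evaluates the bounds as $J\to\infty$ with $I$ fixed. With 30 classmates, the sequential odds already give more evidence for a non-master than any honest version of (5) with a bounded learning rate. Their efficiency tends to one as the class grows, whereas the ceiling for (5) does not change.

**Table 1.** *Limiting log odds per item for the true pattern, rounded to two decimals*

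| True status | Oracle | Honest version of (5), at most | Sequential, $\nu=15$, at least | Sequential, $\nu=50$, at least |
|---|---|---|---|---|
| Master | 0.79 | 0.79 | 0.55 | 0.73 |
| Non-master | 1.03 | 0.40 | 0.50 | 0.89 |

## 6. Discussions and Future Directions

An uncalibrated diagnostic test can carry the same individual error guarantee as a calibrated one. Under Assumptions 1–3, the optimal cost of this guarantee is $R$ to leading order. It is attained by shifting the logarithmic loss, and no learning rate has to be selected.

Prior knowledge about items can still be used. The proof of Theorem 1 needs only that the numerator of (7) is a probability vector computed from the responses of $G_j(b)$ to item $j$. An informative prior or a tempered update may be used there without affecting honesty.

The results have limitations. The check in Section 3.1 is conservative. On tests of ordinary length it will usually fail, and (8) is then valid but uninformative. Its role is to attain the optimal constant in the saturated model. For classrooms, the sequential form is the relevant one, but it omits items on which the tested pattern is intermediate. The optimal use of those items at fixed $I$ remains open, and we have not studied either statistic by simulation.

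We also assume a correct Q-matrix with anchors, and independence between items or testlets. When a pattern is absent, order constraints on the other items could supply evidence that $\mathcal M$ does not allow. Determining the price of honesty under those constraints, or without anchors, is a natural next step.

## Appendix: Proofs

### Preparation for the Proofs

We use Hoeffding's (1963) inequality. If $S$ is a sum of independent variables whose ranges have lengths $c_l$, then $P(S-\mathbb ES\ge z)\le\exp(-2z^2/\sum_lc_l^2)$ for $z\ge0$. The same bound holds for the lower tail.

**Lemma 1.** *If $N\sim\mathrm{Bin}(n,p)$ with $n\ge0$, then*

$$p\,\mathbb E\frac1{N+1}=\frac{1-(1-p)^{n+1}}{n+1}\le\frac1{n+1}.$$

*Proof.* Substitute $\binom nl/(l+1)=\binom{n+1}{l+1}/(n+1)$ and apply the binomial theorem. ■

**Lemma 2.** *Suppose that every anchor has $\Delta_j\ge\delta$ and that each attribute has a master and a non-master among the classmates. Apply the widest-gap rule to $m_k\ge m\ge1$ anchors for each attribute $k$. Except with probability at most $2KIe^{-m\delta^2/8}$, it recovers every classmate's pattern and $g_k>m_k\delta/2$ for all $k$.*

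*Proof.* By Hoeffding's inequality and a union bound, $|T_{rk}-\mathbb ET_{rk}|<m_k\delta/4$ for all $r$ and $k$, except with the stated probability. On this event, totals with the same mastery status differ by less than $m_k\delta/2$. Every master's total exceeds every non-master's total by more than $m_k\delta/2$. ■

**Lemma 3.** *Let $N\sim\mathrm{Bin}(n,p)$ with $n\ge1$ and $p\ge\delta$, and let $Y=(N+1)/\{(n+1)p\}$. With constants depending only on $\delta$,*

$$\mathbb E\log Y=\frac{1-p}{2np}+O(n^{-2}),\qquad\mathbb E(\log Y)^2=O(n^{-1}).$$

*Proof.* Put $Z=Y-1=(N-np+1-p)/\{(n+1)p\}$. The binomial moments show that $\mathbb EZ$ and $\mathbb EZ^2$ both equal $(1-p)/(np)+O(n^{-2})$. They also show that $\mathbb EZ^3$ and $\mathbb EZ^4$ are $O(n^{-2})$.

On $\{Z\ge-1/2\}$, we have $|\log Y-Z+Z^2/2-Z^3/3|\le4Z^4$ and $|\log Y|\le2|Z|$. The complementary event implies $N<np/2$, so its probability is at most $e^{-n\delta^2/2}$. On that event, $|Z|\le1$ and $|\log Y|\le\log(n+1)$. Taking expectations proves both claims. ■

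### Proof of Proposition 1

Let $T_r=\sum_jX_{rj}$. Condition in (5) on the other patterns, which include $M_1$ masters and $M_0$ non-masters. Evaluating the beta integrals gives the conditional log odds

$$\omega(2T_r-J)+\int_0^\omega\{\psi(\omega M_1+1+y)-\psi(\omega M_0+1+y)\}\,dy,$$

where $\psi$ is the digamma function. Its arguments lie in $[1,\omega I+1]$, so the integral has absolute value at most $\omega\{1+\log(\omega I+1)\}$. The marginal odds lie between the smallest and largest conditional odds. By the law of large numbers,

$$\log O_1=0.8\,\omega J+o_p(J),\qquad\log(1/O_2)=0.4\,\omega J+o_p(J).$$

The oracle log odds per item for individual 1 converge to $0.9\log3-0.1\log7=0.794\ldots$. By (4) and Markov's inequality, $\log O_1$ exceeds the oracle log odds by at most $O_p(1)$. Hence $\omega\le1+o_p(1)$, which gives the stated bound.

For individual 2, the oracle log odds per item converge to $0.7\log7-0.3\log3=1.032\ldots$. ■

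### Proof of Theorem 1

**Outline of part (i).** Step 1 shows that a classmate who is misclassified despite the check must usually have an atypical anchor total. Step 2 bounds the effect of a fixed set of misclassified classmates, conditionally on their responses. Step 3 sums over all possible provisional patterns. Throughout, $\alpha_i=a$.

**Step 1.** Call classmate $r$ *deviant* if $|T_{rk}-\mathbb ET_{rk}|\ge z_k$ for some $k$. This event depends only on the responses of $r$. Such events are therefore independent, and each has probability at most $u=2Ke^{-t}$. By (6),

$$v:=u\,I^{J/n_0}=\frac{\rho}{2LI}.\tag{A.1}$$

We claim that if the check passes and fewer than $n_0$ classmates are deviant, then every misclassified classmate is deviant.

Fix $k$. Let $\mu_0\le\mu_1$ be the expected totals of non-masters and masters, and let $c$ be the midpoint of the widest gap. The lower side contains a classmate who is not deviant. That classmate's total is at most $c-z_k$, so its expectation is below $c$. Hence $\mu_0<c$. The same argument on the upper side gives $\mu_1>c$.

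A non-master placed above the gap has total at least $c+z_k>\mu_0+z_k$ and is therefore deviant. The case of a master placed below the gap is symmetric. This proves the claim.

**Step 2.** Fix a deterministic assignment $A'$ of patterns to classmates. Let $B$ be the set of classmates to whom it assigns a wrong pattern, and suppose that $\beta=|B|<n_0$. Let $F_{A'}$ be the product $F$ computed from $A'$. We show that

$$\mathbb E(F_{A'}\mid\text{all responses of the classmates in }B)\le I^{J\beta/n_0}.\tag{A.2}$$

Under this conditioning, the factors of $F_{A'}$ are independent because they involve different items.

Consider one factor. Write $n=n_j(a)\ge n_0$ and $H=G_j(a)\setminus B$, so that $|H|\ge n-\beta$. The responses of $i$ and of the members of $H$ are independent draws from $\theta_{j,a}$. Let $N^H(x)\le N_j(a,x)$ be the response counts in $H$.

The numerator of (7) is a probability vector $\phi$, evaluated at $X_{ij}$. It depends only on the responses of $G_j(b)$, which is disjoint from $H\cup\{i\}$. Conditioning also on those responses, Lemma 1 bounds the expectation of $f_j$ by

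$$(n+1)\sum_x\phi(x)\,\theta_{j,a}(x)\,\mathbb E\frac1{N^H(x)+1}\le\frac{n+1}{n+1-\beta}.$$

The function $\beta\mapsto\log\{(n+1)/(n+1-\beta)\}$ is convex on $[0,n]$. It equals $0$ at $0$ and $\log(n+1)$ at $n$. The last bound is therefore at most $(n+1)^{\beta/n}\le I^{\beta/n_0}$. Multiplying over at most $J$ items proves (A.2).

**Step 3.** Each factor in (7) is at most $I$, so $F\le I^J$. The probability of at least $n_0$ deviant classmates is at most $(Iu)^{n_0}$. This event contributes at most $(Iv)^{n_0}\le Iv$ to $\mathbb E[F\,\mathbf 1\{\text{check passes}\}]$.

Outside this event, Step 1 gives

$$F\,\mathbf 1\{\text{check passes}\}\le\sum_{A':\,|B|<n_0}F_{A'}\,\mathbf 1\{\text{all members of }B\text{ are deviant}\}.$$

Each indicator on the right depends only on the responses of $B$. By (A.1) and (A.2), a term with $|B|=\beta$ has expectation at most $v^\beta$. There are $\binom{I-1}{\beta}(L-1)^\beta$ such terms. Therefore,

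$$\mathbb E[F\,\mathbf 1\{\text{check passes}\}]\le\{1+(L-1)v\}^{I-1}+Iv\le1+2ILv=1+\rho,$$

where we used $e^y\le1+2y$ for $0\le y\le1$. It follows that

$$\mathbb E\,E(a,b)\le(1-2\rho)(1+\rho)+\rho\le1.$$

**Part (ii).** Consider a low item $j$. Condition on the preceding items, which determine the groups. Condition also on the responses of $G_j(b)$ to item $j$, and on the number of correct responses to item $j$ in $G_j(a)\cup\{i\}$. This fixes $\hat p_j$ and $\bar p_j$. Let $p^*$ be the conditional probability that $X_{ij}=1$.

Whatever the true pattern of a classmate $r\in G_j(a)$ is,

$$\theta_{j,a}(1)\,\theta_{j,\alpha_r}(0)\le\theta_{j,a}(0)\,\theta_{j,\alpha_r}(1).$$

Interchanging the responses of $i$ and $r$ shows that $p^*$ is at most the conditional probability that $X_{rj}=1$. These $n_j(a)+1$ conditional probabilities sum to the number of correct responses. Hence $p^*\le\bar p_j$.

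If $0<\bar p_j\le\hat p_j$, the conditional mean of $\tilde f_j$ is

$$p^*\frac{\hat p_j}{\bar p_j}+(1-p^*)\frac{1-\hat p_j}{1-\bar p_j}.$$

This expression is nondecreasing in $p^*$ and equals one at $p^*=\bar p_j$. If $\bar p_j=0$, then $\tilde f_j=1-\hat p_j$. In the remaining case, $\tilde f_j=1$.

High items are handled by interchanging the responses 0 and 1. Each factor thus has conditional mean at most one given the preceding items, and their product has expectation at most one. ■

### Proof of Theorem 2 and Corollary 1

We use only $\delta^2\min_km_k\ge8t$ from the last condition of Assumption 3. Let $F^*$ be the product of (7) over $j\in D$, computed from the classmates' true patterns.

**Step 1: Replacement by the true patterns.** On the event of Lemma 2, all provisional patterns are correct and $g_k>m_k\delta/2\ge2z_k$. By Assumption 2, every nonempty group has at least $\epsilon I\ge n_0$ members. The check therefore passes, and $E(a,b)=(1-2\rho)F^*$.

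This event depends only on the classmates. Its complement has probability at most $2KIe^{-t}\le\rho I^{-J/n_0}$. For all data, $|\log E(a,b)|$ and $|\log F^*|$ are at most $CJ\log I$. Using $ye^{-y}\le1$ with $y=J(\log I)/n_0$, we obtain, for every $x$,

$$\mathbb E\big[|\log E(a,b)-\log F^*|\ \big|\ X_i=x\big]\le C\rho+C\rho n_0\le CI^{-2}.\tag{A.3}$$

**Step 2: Expansion.** Given $X_i=x$, let $Y_{j,a}$ be the variable of Lemma 3 formed from the count $N_j(a,x_j)$, with $n=\nu_j(a)$ and $p=\theta_{j,a}(x_j)$. Define $Y_{j,b}$ likewise. Then

$$\log F^*-\sum_{j\in D}\log\frac{\theta_{j,b}(x_j)}{\theta_{j,a}(x_j)}=\sum_{j\in D}\left\{\log Y_{j,b}-\log\frac{\nu_j(b)+d_j}{\nu_j(b)+1}-\log Y_{j,a}\right\}.$$

The summands are independent. By Lemma 3, each has variance $O(1/I)$ and mean

$$\frac{1-\theta_{j,b}(x_j)}{2\nu_j(b)\theta_{j,b}(x_j)}-\frac{d_j-1}{\nu_j(b)}-\frac{1-\theta_{j,a}(x_j)}{2\nu_j(a)\theta_{j,a}(x_j)}+O(I^{-2}).$$

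This mean is $O(1/I)$, so part (ii) follows from (A.3). Averaging the mean over $x_j\sim\theta_{j,b}$ gives $-R_j+O(I^{-2})$, which proves part (i).

For Corollary 1, Equation 2 gives

$$|\log\bar P(a)-\log P^\circ(a\mid x)|\le\max_{b:\,w_b>0}|\log E(a,b)-\log\mathrm{LR}(a,b)|.$$

Apply part (ii) to each of the fewer than $L$ patterns $b\ne a$ in the support of $w$. ■

### Proof of Theorem 3

Put $\kappa=I^{-1/3}$. For $I\ge I_0(\delta)$, every $\Theta\in U$ satisfies Assumption 1 with $\delta/2$ in place of $\delta$. Also, $R(\Theta)\le(1+C\kappa)R(\Theta^0)$ on $U$. Since $(\delta/2)^2\min_km_k\ge8t$ under Assumption 3, the proof of Theorem 2 applies throughout $U$. Together with $R\ge|D|/(2I)$, this gives the upper bound. We now prove (11).

**Step 1: A prior on $U$.** For each $j\in D$, draw $\theta_{j,a}$ and $\theta_{j,b}$ independently as follows. Add $(\kappa/d_j)Z_y$ to each of the first $d_j-1$ coordinates of the corresponding vector in $\Theta^0$. Choose the last coordinate so that the vector sums to one. The $Z_y$ are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$.

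Extend these draws by (1), and leave all other parameters at $\Theta^0$. This prior is supported on $U$ and has mean $\Theta^0$. Let $P_b$ be the resulting marginal law of the data when $\alpha_i=b$.

Define $P_a$ in the same way with $\alpha_i=a$, with one change. If $a\circ q_j\ne b\circ q_j$ and $\nu_j(a)=0$, set $\theta_{j,a}=\theta^0_{j,b}$ and extend by (1). By Assumption 2, such an item is not an anchor, so the parameters remain in $\mathcal M$. The change affects no classmate.

Honesty gives $\mathbb E_{P_a}E'\le1$. By Jensen's inequality,

$$\mathbb E_{P_b}\log E'\le\mathrm{KL}(P_b\Vert P_a),$$

where $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

The classmates' responses have the same law under $P_a$ and $P_b$. Given those responses, the $X_{ij}$ are independent. For $j\notin D$, their law is the same under both. For $j\in D$, their laws are the posterior means $\tilde\theta_{j,a}$ and $\tilde\theta_{j,b}$, respectively. The left side of (11) is at least its prior average, and hence at least

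$$\sum_{j\in D}\mathbb E\big\{\mathrm{KL}(\theta_{j,b}\Vert\theta_{j,a})-\mathrm{KL}(\tilde\theta_{j,b}\Vert\tilde\theta_{j,a})\big\}.\tag{A.4}$$

**Step 2: Reduction to posterior variances.** Fix $j\in D$ and suppress it from the notation. The pairs $(\theta_a,\tilde\theta_a)$ and $(\theta_b,\tilde\theta_b)$ are independent, and $\mathbb E\theta_b=\mathbb E\tilde\theta_b=\theta_b^0$. The summand in (A.4) therefore equals

$$\sum_x\mathbb E\{\theta_b(x)\log\theta_b(x)-\tilde\theta_b(x)\log\tilde\theta_b(x)\}+\sum_x\theta_b^0(x)\,\mathbb E\{\log\tilde\theta_a(x)-\log\theta_a(x)\}.$$

Expand $y\log y$ and $-\log y$ to second order about the posterior means. The linear terms have expectation zero, and the second derivatives are $1/y$ and $1/y^2$. The summand is thus at least

$$\sum_x\frac{\mathbb E\{\theta_b(x)-\tilde\theta_b(x)\}^2}{2\{\theta_b^0(x)+\kappa\}}+\sum_x\theta_b^0(x)\frac{\mathbb E\{\theta_a(x)-\tilde\theta_a(x)\}^2}{2\{\theta_a^0(x)+\kappa\}^2}.\tag{A.5}$$

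**Step 3: The variances.** We use the van Trees argument (Gill & Levit, 1995). Let $\theta$ be either of the two vectors. Let $\theta^0$ be its prior mean and $\nu\ge\epsilon I$ the number of classmates whose responses are drawn from it.

Fix $x$, put $p=\theta^0(x)$, and define the direction $\xi_y=\mathbf 1\{y=x\}-\theta^0(y)$. Its coordinates sum to zero. Let $W$ be the derivative in direction $\xi$ of the log of the prior density times the likelihood. The prior density vanishes on the boundary of its support, so integration by parts gives

$$\mathbb E[\{\tilde\theta(x)-\theta(x)\}W]=\xi_x=1-p.$$

The likelihood score has conditional mean zero, and the density of $Z_y$ has Fisher information $\pi^2$. Also, $\sum_y\xi_y^2/\theta^0(y)=(1-p)/p$. Consequently,

$$\mathbb EW^2\le\nu\,\mathbb E\sum_y\frac{\xi_y^2}{\theta(y)}+\frac C{\kappa^2}\le(1+C\kappa)\,\nu\,\frac{1-p}p+\frac C{\kappa^2}.$$

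Since $\delta\le p\le1-\delta$ and $1/(\nu\kappa^2)\le\kappa/\epsilon$, the Cauchy–Schwarz inequality yields

$$\mathbb E\{\tilde\theta(x)-\theta(x)\}^2\ge(1-C\kappa)\frac{p(1-p)}\nu.$$

Substitute this bound into (A.5) and use $\sum_x\{1-\theta_b^0(x)\}=d_j-1$. The result is at least $(1-C\kappa)R_j(\Theta^0)$. Summing over $D$ proves (11). ■

### Proof of Theorem 4

Fix $j\in\tilde D$. By symmetry, assume that it is low. First suppose that the provisional patterns at item $j$ are correct. This event depends only on the preceding items.

Let $\phi(x)=\{N_j(b,x)+1\}/\{\nu_j(b)+2\}$. By Jensen's inequality and Lemma 1,

$$\mathbb E\log\frac{\theta_{j,b}(X_{ij})}{\phi(X_{ij})}\le\log\sum_x\theta_{j,b}(x)^2\,\mathbb E\frac1{\phi(x)}\le\log\frac{\nu_j(b)+2}{\nu_j(b)+1}\le\frac1{\nu_j(b)}.$$

For the denominator of (7), the inequality $\log y\le y-1$ gives, for each $x$,

$$\mathbb E\log\frac{N_j(a,x)+1}{\{\nu_j(a)+1\}\theta_{j,a}(x)}\le\frac{1-\theta_{j,a}(x)}{\nu_j(a)\,\theta_{j,a}(x)}.$$

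Averaging the second bound over $x\sim\theta_{j,b}$ and combining it with the first gives $\mathbb E\log f_j\ge\Lambda_j-2R_j$.

Replacing $f_j$ by $\tilde f_j$ lowers its value only if $X_{ij}=0$ and $\hat p_j<\bar p_j$. In that case, the logarithm falls by at most $\log(\nu_j(a)+1)$. Moreover,

$$\bar p_j\le\frac{N_j(a,1)}{\nu_j(a)},\qquad\hat p_j\ge\frac{N_j(b,1)}{\nu_j(b)}-\frac1{\nu_j^*}.$$

Hoeffding's inequality for the difference of the two sample proportions bounds the probability of this case by $\exp\{-\nu_j^*(\Gamma_j-1/\nu_j^*)_+^2\}$. With correct provisional patterns, we therefore have

$$\mathbb E\log\tilde f_j\ge\Lambda_j-2R_j-\tau_j.$$

The right side is at most $\log(1/\delta)$. For arbitrary provisional patterns, $\log\tilde f_j\ge-\log(I+1)$. By Lemma 2, the provisional patterns are wrong with probability at most $\min\{1,2KIe^{-\delta^2m^{(j)}/8}\}$. Hence

$$\mathbb E\log\tilde f_j\ge\Lambda_j-2R_j-\tau_j-\log\frac{I+1}\delta\,\min\{1,2KIe^{-\delta^2m^{(j)}/8}\}.$$

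Summing over $j\in\tilde D$ completes the proof. ■
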